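# From memory nodes to Finite State Machines: a refined expressiveness hierarchy of Behavior Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggar, Zamani and Shames placed Behavior Trees (BTs) with memory nodes strictly between reactive architectures and Finite State Machines (FSMs), and left open whether other extensions close the gap. We show that a fixed set of standard nodes closes it without auxiliary variables, provided that memory nodes keep their memory while they are not ticked. Adding Parallel nodes and stateless Decorators gives exactly the finite-state behaviors satisfying two identities on repeated inputs, and these include all run-to-completion FSMs. One further one-bit Decorator gives all FSMs. Under the same memory rule, the gap contains an infinite hierarchy: for every $k\ge2$, and suitable input and action sets depending on $k$, trees with memory and $k+1$ completion values are strictly more expressive than those with $k$.

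## I. Introduction

A robot often has to choose its next task in the light of earlier events. An FSM records those events in its state. A BT can record them in auxiliary variables, which any part of the tree may read and write. It can also use *memory nodes*, each of which privately remembers which child to resume. Only the second method keeps subtrees independent of one another, so it is natural to ask how much it can express.

Structured programming faced a similar question. Without auxiliary variables, **while** programs cannot express every flowchart. Loops with multi-level exits can, and bounding the depth of the exits gives a strict hierarchy [2], [3].

For BTs, Biggar, Zamani and Shames [1] proved
$$\mathbf{Reactive}=\mathbf{pBT}\subset\mathbf{mBT}\subset\mathbf{uBT}=\mathbf{pFSM}.$$
Here **pBT**, **mBT** and **uBT** are the behaviors of plain BTs, BTs with memory nodes and BTs with an auxiliary variable. They noted that some other extension of BTs might still reach **pFSM**.

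In this paper we replace the step from **mBT** to **uBT** by
$$\mathbf{mBT}=\mathbf{m_2BT}\subset\mathbf{m_3BT}\subset\cdots\subset\mathbf{sBT}=\mathbf{Settling}\subset\mathbf{tBT}=\mathbf{uBT}.$$
There are three results.

1. The class **sBT** adds Parallel nodes and stateless Decorators to **mBT**, and so has no new kind of memory. It equals a class **Settling** defined by two identities. In particular, it contains every FSM executed by the run-to-completion rule described in [1].
2. The class **tBT** also has a Decorator that waits for its child to succeed twice. It contains every FSM.
3. The class $\mathbf{m}_k\mathbf{BT}$ instead allows $k$ return values besides Running. For every $k\ge2$, some run-to-completion FSM needs exactly $k+1$ values. Its input and action sets grow with $k$.

Throughout, as in the definition in [1], a memory node is reset when it finishes and at no other time. Some implementations also reset interrupted nodes [4], and we make no claim about those.

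Section II reviews earlier work and Section III fixes the model. Section IV contains the results and their proofs, and Section V lists open questions.

## II. Related Work

Ögren [5] emulated FSMs by BTs with a state variable. The paper [1] showed that the variable cannot be replaced by memory nodes alone, using an FSM in which a selected action returns Failure. Our separations use actions that always return Running. Serbinowska et al. [6] extended the hierarchy upwards, showing that BTs with unbounded shared variables are Turing complete. Trees with $k$ return values were introduced in [7]. We know of no earlier hierarchy for their versions with memory, and no earlier emulation of all FSMs by a fixed set of BT nodes without shared variables.

The closest analogues of our third result concern flowcharts. They are Kosaraju's hierarchy [3], its propositional treatment by Kozen and Tseng [8], and the theorem of ten Cate and Kappé [9] that no finite set of regular control flow operations expresses all deterministic control flow. BTs need a separate argument, because a subtree can be interrupted and later resumed with its memory intact.

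We borrow three ideas from automata theory. Buffering the input while a slower component catches up is a standard technique for products of automata [10], [11]. Induction on the alphabet, cutting the input at one letter, is used in the local divisor proof of the Krohn–Rhodes theorem [12]. Theorem 4.5 and Lemma 4.6 adapt the state elimination of McNaughton and Yamada [13]. No theorem from these works is needed in our proofs.

## III. Formalising trees with memory as action selection mechanisms

### A. Action selection mechanisms and Finite State Machines

Let $\Sigma$ and $\mathcal A$ be finite sets of inputs and actions.

**Definition 3.1.** A *signal* is a map from the nonempty words $\Sigma^+$ to a finite set. An *action selection mechanism* (ASM) [1] is a signal with values in $\mathcal A$.

An FSM has finitely many states, an initial state $q_0$, transitions $q\mapsto q\cdot x$ for $x\in\Sigma$, and a labelling $\ell$ of its states. It computes the signal $w\mapsto\ell(q_0\cdot w)$. Such signals are *finite-state*, and **pFSM** is the class of finite-state ASMs. The machine *enters* a state when it moves there from a different state.

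An FSM is *run-to-completion* if $q\cdot xx=q\cdot x$ for all $q,x$. These are the machines obtained by following transitions until the current input triggers no more, as in [1, Section III-D]. They cannot alternate between two actions on a constant input, whereas a BT with a variable can. The equality $\mathbf{uBT}=\mathbf{pFSM}$ therefore needs the general definition above. Our results cover both kinds of machine.

### B. Behavior Trees with $k$ completion values

At each step the root is ticked once with the current input. A ticked node returns Running (R) or one of the *completion values* $1,\dots,k$, where $k\ge 2$. Success (S) is 1 and Failure (F) is 2. The nodes are as follows.

- A *Condition* returns a completion value determined by the current input. For $X\subseteq\Sigma$, the Condition $[X]$ returns S on $X$ and F elsewhere.
- An *Action* returns S, F or R, according to a given function of the current input.
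- The node $\circ_v$ ticks its children from left to right while they return $v$. It returns the value of the last child ticked. Sequence ($\to$) is $\circ_1$ and Fallback ($?$) is $\circ_2$.
- The *memory node* $\circ_v^*$ does the same, but starts at the child marked by its *pointer*, initially the first. If a child returns R, the pointer is put on that child. If the node returns a completion value, the pointer goes back to the first child.
- An *eternal memory* Decorator passes on its child's value until this equals a specified completion value. It then *latches*: it returns that value forever without ticking the child.

The pointers and latches form the *configuration*. A node that is not ticked does not change. As in [1], the selected action is the last leaf ticked, and a tree defines an ASM if this leaf is always an Action.

### C. Parallel nodes and Decorators

For $k=2$ we consider three more kinds of node, of types familiar from the literature [14], [15].

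- A *stateless Decorator* applies a fixed map $\{\mathrm S,\mathrm F,\mathrm R\}\to\{\mathrm S,\mathrm F,\mathrm R\}$ to its child's value.
- A *Parallel* node ticks both of its two children. It returns F if either does, S if both do, and R otherwise. We allow it only above subtrees without Actions, so it causes no concurrent actions.
- The Decorator *Twice* passes on its child's value, except that the first, third, fifth, … Success is changed to Running. It stores one bit.

### D. Settling

**Definition 3.2.** A finite-state signal $f$ is *settling* if, for some $d\ge1$ and all $x\in\Sigma$,
$$f(ux^dv)=f(ux^{d+1}v)\quad\text{for all }u,v\in\Sigma^*,\tag{1}$$
$$f(xv)=f(xxv)\quad\text{for all }v\in\Sigma^+.\tag{2}$$
It is *strictly settling* if (2) also holds for empty $v$. We write **Settling** for the class of settling ASMs.

Thus repetitions of an input are counted only up to a threshold, and repetitions of the very first input have no later effect. Every run-to-completion FSM computes a strictly settling signal, with $d=1$.

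## IV. Expressiveness

We first determine the effect of the nodes of Section III-C, and then turn to additional completion values.

**Definition 4.1.** The class $\mathbf{m}_k\mathbf{BT}$ consists of the ASMs of the trees of Section III-B, so that $\mathbf{m_2BT}$ is the class **mBT** of [1]. For $k=2$, allowing stateless Decorators and Parallel nodes gives **sBT**. Allowing Twice as well gives **tBT**.

**Lemma 4.2.** The classes **sBT** and $\mathbf{m}_k\mathbf{BT}$ are contained in **Settling**.

*Proof.* A tree has finitely many configurations, so its ASM is finite-state. We prove two claims by induction on the tree.

First, from any configuration, repeated ticks with $x$ eventually stop changing the configuration. Each child is eventually either no longer ticked or, by induction, fixed in configuration and return value. After that, an eternal memory Decorator changes at most once. A memory node either returns R at some child and stays there, or always completes and keeps its pointer on the first child. This gives (1).

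Second, in the execution on $xx$ from the initial configuration, the second tick returns the same value as the first and changes nothing. A memory node that returned R resumes at the same child, which returns R again. A Decorator that latched repeats its value. Any other node ticks the same children and receives the same values. This gives (2). ∎

### A. Computation without Actions

A *test* is a tree without Actions that never returns R. It computes a Boolean signal, with S meaning true. A signal $\varphi$ is *definable* if each statement "$\varphi=y$" is computed by a test built from the nodes of **sBT**. The following tools, and Lemma 4.3, remain valid when Twice is allowed.

*Combination.* Parallel gives the conjunction of two tests while ticking both, and a stateless Decorator gives negation. So any function of finitely many definable signals is definable. The return value of an Action-free tree is definable, using stateless Decorators. Conversely, a definable $\varphi$ with values in $\{\mathrm S,\mathrm F,\mathrm R\}$ is the return value of an Action-free tree: put the test for $\varphi\ne\mathrm F$ in Parallel with the test for $\varphi=\mathrm S$, changing F to R in the latter.

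*Gating.* If $G$ is a test, then in $G\to U$ the tree $U$ receives exactly the inputs at which $G$ is true. The values that $U$ returns on this subsequence are therefore definable.

*Latching.* If a Boolean signal $\varphi$ is definable, eternal memory makes "$\varphi$ has been true at some step so far" definable.

Let $\mathrm{Wait}(X)$ be a decorated Condition that returns R on $X$ and S elsewhere, and let $\bar X=\Sigma\setminus X$. Given a partition of $\Sigma$ into classes, a *run* is a maximal block of consecutive inputs from one class.

**Lemma 4.3.** For any partition of $\Sigma$, the following are definable.

(a) The statement "this is the $j$-th step of a non-initial $X$-run", for a class $X$ and $j\ge1$.

(b) The statement "$\psi$ was true in the $i$-th run before the current one", for $i\ge1$ and any definable $\psi$ that is true at most once in each run.

(c) For the partition $\{X,\bar X\}$ and $N\ge1$, the number of $X$-runs so far, both modulo $N$ and capped at $N$.

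*Proof.* The tree $\mathrm{Cell}(Y)=[Y]\to^*\mathrm{Wait}(Y)$ returns S exactly when its current input is outside $Y$ and the previous input it received was in $Y$.

(a) For $j=1$, test whether $\mathrm{Cell}(\bar X)$ returns S. For $j+1$, do the same after gating out the first $j$ steps of each non-initial $X$-run.

(b) For any definable Boolean $\psi$, let $\mathrm{Pass}(\psi)$ say that this is the first step of a run and that $\psi$ was true during the preceding run. It holds exactly when, for some class $Y$, the tree $\mathrm{Cell}(Y)$ gated by $\psi\vee[\bar Y]$ returns S. So it is definable.

For distinct classes $Y,X$, consider
$$H=[Y]\to^*\mathrm{Wait}(Y)\to^*\mathrm{Wait}(X).$$
Its pointer moves as follows, and it returns R exactly when the new pointer is not 1.

| Pointer | Input in $Y$ | Input in $X$ | Other input |
|---|---|---|---|
| 1 | 2 | 1 | 1 |
| 2 | 2 | 3 | 1 |
| 3 | 1 | 3 | 1 |

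Put $\chi=\mathrm{Pass}([X]\wedge\mathrm{Pass}([Y]\wedge\psi))$. Gate $H$ so that it receives all inputs outside $Y$, and those in $Y$ at which exactly one of $\psi,\chi$ holds. We claim that during an $X$-run, $H$ returns R exactly when the preceding run was a $Y$-run in which $\psi$ held.

We use induction on the runs. Just before a $Y$-run, the pointer is 3 if $\chi$ holds at the first step of that run, and is 1 otherwise.

- From pointer 1, the $Y$-run ends with pointer 2 if $\psi$ occurs, and 1 if not.
- From pointer 3, it ends with pointer 1 if $\psi$ does not occur, 3 if $\psi$ occurs at the first step, and 2 if $\psi$ occurs later.

So the $Y$-run ends with pointer 1 exactly when $\psi$ did not occur. An $X$-run that does not follow a $Y$-run finds pointer 1. The claim now follows from the table.

Combining over all $X,Y$ proves (b) for $i=1$. For $i+1$, apply that case to the statement for $i$, restricted by (a) to first steps of runs.

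(c) Let $\pi$ count the changes of class, regarding the input as preceded by a letter of $\bar X$. A memory Sequence of $i\ge1$ alternating trees $\mathrm{Wait}(\bar X),\mathrm{Wait}(X),\dots$ first succeeds when $\pi=i$. By latching, "$\pi\ge i$" is definable. The tree
$$[X]\to^*\mathrm{Wait}(X)\to^*\mathrm{Wait}(\bar X)\to^*\cdots\to^*\mathrm{Wait}(X),$$
with $2N-1$ Waits, returns a completion value exactly when $\pi\equiv0\pmod{2N}$. For $0\le i<2N$, gating it by $\pi\ge i$, with $X$ and $\bar X$ exchanged for odd $i$, detects $\pi\equiv i$. The number of $X$-runs is $\lceil\pi/2\rceil$. ∎

By (a) and (b), we can *recall* the value that any definable signal had at the first step of a non-initial run, a bounded number of runs ago. By (a) and latching, we can also define whether the current run is the initial one, and hence the first input.

The next lemma is the main step.

**Lemma 4.4.** Every strictly settling signal is definable. If Twice is allowed, every finite-state signal is definable.

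*Proof.* Call a signal *admissible* if it satisfies the hypothesis of the claim being proved. Unless stated otherwise, runs are runs of a single letter.

For $\Gamma\subseteq\Sigma$, call $\varphi$ *$\Gamma$-local* if there is $m\ge1$ such that $\varphi(uv)=\varphi(v)$ whenever $v$ has at least $m$ runs of letters from $\Gamma$. Every signal is $\emptyset$-local. We show by downward induction on $\Gamma$ that admissible $\Gamma$-local signals are definable.

Let $\varphi$ be such a signal, and take its minimal FSM, giving the empty word a label of its own. Let the states be $0,\dots,n-1$, with 0 initial. By minimality, a word with at least $m$ runs from $\Gamma$ acts on the states as a constant map. There are $d,h\ge1$ with $q\cdot x^d=q\cdot x^{d+h}$ for all $q,x$. In the strictly settling case, minimality gives $h=1$ and $0\cdot x=0\cdot xx$.

**Base case: $\Gamma=\Sigma$.** The value of $\varphi$ depends only on the last $m$ runs. By Lemma 4.3(a,b), we can define the letters of the last $m$ non-initial runs, as far as these exist, and their lengths capped at $d$. Together with the first input, these determine a strictly settling $\varphi$.

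For the second claim we also need the lengths modulo $h$, and the capped length of the initial run if it is among the last $m$. Let $\#x$ be the number of occurrences of $x$ so far, and put
$$E=\mathrm{Wait}(\Sigma\setminus\{x\})\to\mathrm{Twice}([\Sigma]).$$
The tree $[x]\to^*E\to^*\cdots\to^*E$, with $j-1$ copies of $E$, returns a completion value exactly when $j$ divides $\#x$. It first succeeds when $\#x=j$. Latching gives every statement $\#x\ge j$, and gating by $\#x>i$ then gives every residue of $\#x$.

The length of an $x$-run is the difference between $\#x$ at its end and $\#x$ before it. The first number is the current count, or the count at the first step of the next run. The second is the count at the first step of the preceding run, or zero if that run is initial or absent. Recalling these counts, modulo $h$ and capped at $d$, supplies the missing data.

**Inductive step.** Let $a\notin\Gamma$, and assume the result for $\Gamma\cup\{a\}$. Write $b$ for any letter other than $a$, and put
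$$P=2n+1,\qquad N=2n(4P+3)+1.$$
A *mark* is the first step of a non-initial $a$-run. *Round* $r\ge1$ lasts from the $r$-th mark until just before the next, so a complete round has the form $a^ib^j$ with $i,j\ge1$. The steps before the first mark form round 0. Let $\sigma_r$ be the state just after mark $r$, and put $\sigma_r=0$ for $r\le0$.

*Step 1: the effect of the recent input is definable.* Define a signal $\theta$ whose values are maps on states. If $w$ ends in round $r>N$, let $\theta(w)$ be the action of the part of $w$ after mark $r-N$. Otherwise let it be the constant map with value $0\cdot w$. In both cases,
$$0\cdot w=\theta(w)(\sigma_{r-N}).\tag{3}$$

The signal $\theta$ is finite-state: store the state, the last letter, and the actions of the suffixes after the last $N+1$ marks. If $\varphi$ is strictly settling then so is $\theta$. Indeed, (1) holds with $d+1$ in place of $d$, and (2) holds for all $v$ because the initial run has no mark and $0\cdot x=0\cdot xx$.

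Moreover, $\theta$ is $(\Gamma\cup\{a\})$-local. Let $v$ have at least $m+N+2$ runs from $\Gamma\cup\{a\}$. If $v$ itself has at least $N+1$ marks, then $\theta(uv)=\theta(v)$ by definition. Otherwise $v$ has at most $N+1$ runs of $a$, and so at least $m+1$ runs from $\Gamma$. Then $v$ without its first letter acts as a constant map, and both $\theta(uv)$ and $\theta(v)$ are constant with value $0\cdot v$.

By the inductive hypothesis, $\theta$ is definable. By (3), it remains to define $\sigma_{r-N}$ throughout round $r$.

*Step 2: a register controlled by gating.* We use Lemma 4.3 for the partition into $a$ and the other letters. For each state $q$, let $K_q=V_1\to^*V_2$, where each child responds to the word it has itself received:

- Let $c$ be the number of $a$-runs that $V_1$ has received, modulo $P$. Then $V_1$ returns S if its word ends in $baa$ and $c=0$. It returns F if $c=q+1$, and R in all other cases.
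- $V_2$ returns S if its word ends in $abb$, and R otherwise.

Both trees exist by Lemma 4.3(a,c). Say that $K_q$ is *at $c$* if its pointer is on $V_1$, and the word received by $V_1$ has count $c$ and is empty or ends in $b$. Initially $K_q$ is at 0.

A block $a^ib^j$ with $i,j\ge1$ takes $K_q$ from $c$ to $c+1$, unless $i\ge2$ and $c\equiv-1$. From $-1$, the block $aab$ moves the pointer to $V_2$, and further blocks $ab$ leave it there. A block $abbb$ then makes $V_2$ succeed at the second $b$. The third $b$ goes to $V_1$, leaving $K_q$ at 0.

For $0\le c,c'<P$, let $\mu(c,c')$ consist of $2P$ blocks. Block $P-c$ is $aab$, block $2P-c'$ is $abbb$, and the others are $ab$. Starting from $c$, the register meets $aab$ at $-1$, is put at 0 by $abbb$, and ends at $c'$. From any other position it advances $2P$ times and returns to that position.

For any map $\tau$ on states, the word
$$u_\tau=\prod_{t=0}^{n-1}\mu(t+1,\,n+t+1)\ \prod_{t=0}^{n-1}\mu(n+t+1,\,\tau(t))$$
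therefore takes position $t+1$ to $\tau(t)$, for every state $t$. Its length is $2n(4P+3)=N-1$.

*Step 3: updating the registers in turn.* Let $\tau_r$ be the value of $\theta$ at mark $r$. By (3), $\sigma_r=\tau_r(\sigma_{r-N})$. For each $i\in\{1,\dots,N\}$ and each state $q$, take a copy of $K_q$. For $r=i,i+N,i+2N,\dots$, give it the following inputs and no others.

- It receives all of round $r$.
- In round $r+j$, for $1\le j<N$, it receives the first $a$ if the $j$-th letter of $u_{\tau_r}$ is $a$, and the first $b$ otherwise.

This gate is definable. The round number, modulo $N$ and capped at $N$, is given by Lemma 4.3(c) and the first input. The value $\tau_r$ is recalled from fewer than $2N$ runs ago, in the two-class partition.

We claim that just before each such round $r$, the copy is at $\sigma_{r-N}$. For $r=i$ both are 0. Round $r$ advances the copy to $\sigma_{r-N}+1$, since $\sigma_{r-N}\not\equiv-1$. The next $N-1$ rounds give it $u_{\tau_r}$, which takes it to $\sigma_r$. This proves the claim.

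At every step of round $r$, the count in $V_1$ is $\sigma_{r-N}+1\not\equiv0$. So the copy of $K_q$ returns F exactly when $q=\sigma_{r-N}$. Combining the copies defines $\sigma_{r-N}$ in every round $r\ge1$, and in round 0 it is 0. By (3), the current state is definable, and hence so is $\varphi$. ∎

### B. From tests to actions

Lemma 4.4 does not immediately give an ASM. The selected Action must be the last leaf ticked, so any test to its right misses that input. We arrange the tests so that each needs only the inputs it receives.

**Theorem 4.5 (Completeness).** For all finite $\Sigma$ and $\mathcal A$, under the semantics of Section III,
$$\mathbf{sBT}=\mathbf{Settling}\qquad\text{and}\qquad\mathbf{tBT}=\mathbf{pFSM}.$$
In particular, the ASM of every run-to-completion FSM lies in **sBT**.

*Proof.* The inclusions from left to right follow from Lemma 4.2 and the finiteness of configurations.

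For $g:\Sigma\to\mathcal A$, let $\mathrm{React}(g)$ be the Fallback over $x\in\Sigma$ of $[x]\to g(x)$, with each Action decorated to return R. It selects $g(x)$ and returns R.

*The second equality.* Take an FSM with states $1,\dots,n$. An *$(i,p)$-segment* is a word which, read from $p$, enters a state greater than $i$ at its last step and at no earlier step. We build trees $T_i^p$ with the following property. Given a sequence of $(i,p)$-segments, the last possibly unfinished, $T_i^p$ always returns R and selects $\ell(p\cdot v)$, where $v$ is the current segment so far.

In a $(0,p)$-segment the state is $p$ until the last step. So we take $T_0^p=\mathrm{React}(x\mapsto\ell(p\cdot x))$. For $i\ge1$, take
$$T_i^p=(G_i^p\to T_{i-1}^i)\ ?\ T_{i-1}^p,\tag{4}$$
where $G_i^p$ tests whether the current segment entered $i$ at an earlier step. This is a finite-state signal of the word that $T_i^p$ receives, so Lemma 4.4 supplies the test.

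An $(i,p)$-segment is an $(i-1,p)$-segment followed by zero or more $(i-1,i)$-segments, and $G_i^p$ is false exactly on the first of these. Each subtree in (4) thus receives a sequence of segments of its own kind, which proves the property. An $(n,q_0)$-segment never ends, so $T_n^{q_0}$ computes the ASM of the machine.

*The first equality.* Let $f$ be settling. Replacing $f(x)$ by $f(xx)$ on one-letter words gives a strictly settling signal. Take its minimal FSM, in which $q\cdot x^d=q\cdot x^{d+1}$ for some $d$. Extend each state by the last letter and the length of the current run, capped at $d$, and keep the states reachable by nonempty words. Number them $1,\dots,n$ so that longer runs have smaller numbers. A state with run length $d$ is fixed by its last letter, so
$$q\cdot xx\le q\cdot x\quad\text{for all }q,x.\tag{5}$$

Call the initial run, together with the next input, the *opening*. We modify $T_i^p$ so that it first receives the opening, during which it returns F without ticking an Action, and then treats segments as before. To do so, guard $T_0^p$ by the test "the opening is over", and make $G_i^p$ true during the opening. By (4), the opening then reaches both subtrees.

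The test "the opening is over" is strictly settling. We check that $G_i^p$ is too. Identity (2) holds for all $v$, because the length of the opening is ignored. For (1), note that after the opening $G_i^p$ is computed by storing a state and a flag, which are reset to $(p,\text{false})$ when a segment ends. An input $x$ does one of three things.

- It leaves the state unchanged. Then so does every further $x$.
- It enters a state at most $i$. By (5), further copies of $x$ never end the segment, and the stored pair becomes constant.
- It ends the segment. From $(p,\text{false})$, the next $x$ either falls under one of the first two cases or leads back to $(p,\text{false})$.

The stored pair thus becomes constant under repetition of $x$, which gives (1). By Lemma 4.4, none of these tests needs Twice.

Let $O_p$ be true during the opening, and afterwards exactly when the opening led to $p$. It is strictly settling, because $x^jy$ and $xy$ lead to the same state for $y\ne x$. Form the Fallback of the trees $O_p\to T_n^p$ over all $p$, followed by a final child $B$. After the opening this tree agrees with $f$, and $B$ receives exactly the opening.

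Let $B$ be the Fallback over $x$ of "the first input was $x$" $\to B_x$, where $B_x=\mathrm{React}(y\mapsto f(xy))$. By (2), this is correct from the second step on. If $f(x)\ne f(xx)$, replace $B_x$ by a Sequence of two children, decorated to return R. The first child is $B_x$, decorated to succeed. The second is the Action $f(x)$, decorated to succeed and placed under eternal memory for S. Then $f(x)$ is the last leaf ticked at the first step, and that leaf is never ticked again. ∎

The trees in this proof are very large, and we do not propose them as readable designs. The theorem shows that keeping memory private to individual nodes does not itself limit expressiveness.

### C. Do more return values increase expressiveness?

We now return to the trees of Section III-B, in which Running always propagates to the root. Fix $k\ge2$.

Take the complete bipartite graph on *left hubs* $l_0,\dots,l_{k+1}$ and *right hubs* $r_0,\dots,r_{k+1}$. Attach to each left hub $2k+2$ numbered *pendants*, which are new right vertices of degree one. The FSM $M_k$ walks on this graph.

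- Its states are the arcs $(u,u')$, that is, the edges with a direction. We call $u$ the *tail* and $u'$ the *head*. The initial state is $(r_0,l_0)$.
- An input $x$ is *left* or *right*, and chooses a neighbour $x(u)$ for every vertex $u$ on that side.
- Input $x$ takes $(u,u')$ to $(u',x(u'))$ if $u'$ is on its side. Otherwise it leaves the state unchanged.
- Each state has its own action, which always returns R. We identify states with their actions.

This machine is run-to-completion. Inputs may be duplicated if $|\Sigma|$ is required to be a power of two.

**Lemma 4.6.** The ASM of $M_k$ lies in $\mathbf{m}_{k+1}\mathbf{BT}$.

*Proof.* Let $X$ be a set of states, coloured by completion values. An *$X$-runner for $p$* is a tree that returns R and selects the same actions as $M_k$ started at $p$, until the machine enters a state of $X$. At that step it returns the colour of that state and is back in its initial configuration.

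For $I\subseteq\Sigma$ and a value $j$, choose $v\ne j$ and a Condition $C$ returning $v$ on $I$ and $j$ elsewhere. Write $I\Rightarrow_jU$ for $C\circ_vU$, and $I\Rightarrow_j^*U$ for $C\circ_v^*U$. Let $I_e$ be the set of inputs on which the state $e$ can be entered. The tree
$$W(p,j)=\{x:p\cdot x=p\}\Rightarrow_j\ell(p)$$
selects $\ell(p)$ until the machine leaves $p$, and then returns $j$.

*Elimination.* Let $e\in X$ have colour $j$, and suppose that $I_e$ is disjoint from $I_{e'}$ for all other $e'\in X$ of that colour. If $T_p$ and $T_e$ are $X$-runners for $p$ and $e$, then
$$T_p\circ_j^*(I_e\Rightarrow_j^*L),\qquad\text{where }L=T_e\circ_j(I_e\Rightarrow_j\ell(e)),$$
is an $(X\setminus\{e\})$-runner for $p$. Indeed, a runner stops by entering $e$ exactly when it returns $j$ on an input $x\in I_e$. When $T_p$ does so, $L$ starts on the same input and selects $\ell(e)$, since $e\cdot x=e$. When $T_e$ does so, $L$ selects $\ell(e)$ and restarts $T_e$ at the next step. Any other completion propagates to the root and leaves all pointers reset.

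*First stage.* Let $D$ consist of $l_0$, $r_0$ and the pendants of $l_0$. Let $X_0$ be the set of arcs with tail $l_0$ or $r_0$, all coloured 1. Each input can enter exactly one of them.

Every state $p$ with head in $D$ has an $X_0$-runner. It is $W(p,1)$ if the head is a hub, and $W(p,1)\circ_1^*W((z,l_0),1)$ if the head is a pendant $z$. Eliminate, one at a time, the arcs of $X_0$ with head in $D$. For each such $p$ this gives a runner $U_p$ that returns 1 on first entering an arc $e_j=(l_0,r_j)$ or $e_j'=(r_0,l_j)$ with $j\ge1$.

*Second stage.* Let $X_1$ be the set of arcs with tail $l_j$ or $r_j$ for some $j\ge1$, coloured $j$. A state with head outside $D$ has an $X_1$-runner made of one or two trees $W$, as above.

For $p$ with head in $D$, use a node $\circ_1^*$. Its first child is $U_p$. Next come the trees $I_e\Rightarrow_1^*W(e,j)$ for $j\ge2$ and $e\in\{e_j,e_j'\}$. Its last child is
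$$\big(I_{e_1}\Rightarrow_2^*W(e_1,1)\big)\circ_2^*\big(I_{e_1'}\Rightarrow_2^*W(e_1',1)\big).$$
When $U_p$ stops, control passes to the tree $W$ for the arc just entered, and the value eventually returned by that tree reaches the root. So this is an $X_1$-runner.

An input can enter at most one arc of each colour in $X_1$. We may therefore eliminate all of $X_1$, obtaining an $\emptyset$-runner for the initial state. ∎

**Lemma 4.7.** The ASM of $M_k$ does not lie in $\mathbf{m}_k\mathbf{BT}$. This remains true if Decorators that permute the completion values, such as Negation, are allowed.

*Proof.* Suppose that a tree $T$ computes it. By nesting to the right, we may assume that all nodes $\circ_v$ and $\circ_v^*$ are binary. A subtree returns R exactly when it ticks an Action, and that Action is then selected. A *situation* is the pair consisting of the configuration of $T$ and the state of $M_k$ after some input word.

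The *context* of a subtree $U$ is the configuration outside $U$. A context $\kappa$ is *open* if, on every input, the tick reaches $U$ and leaves $\kappa$ unchanged whenever $U$ returns R. For open $\kappa$, let $E(x)$ be the set of actions that would be selected on $x$ if $U$ returned a completion value. Then $|E(x)|\le k$.

In a situation with context $\kappa$ and state $q$, call $x$ *safe* if $q\cdot x\notin E(x)$. On a safe input $U$ must return R, so the context remains $\kappa$.

A vertex $u$ is *blocked* if it has a neighbour $u'$, its *witness*, such that $(u,u')\in E(x)$ whenever $x(u)=u'$. Otherwise $u$ is *free*. From a free head, there is a safe move to every neighbour. One input can send all blocked vertices on a side to their witnesses, so each side has at most $k$ blocked vertices. In the same way, a family of sets of size at most $k+1$ blocks at most $k+1$ vertices on each side.

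Call $U$ *essential* if there is a situation in which its context is open and the head is a free hub. The root is essential, since its sets $E(x)$ are empty. A leaf is not, since safe moves to two neighbours would make it select two different actions. We reach a contradiction by showing that every essential internal node has an essential child.

Let $U$ be essential with context $\kappa$. Call a situation *good* if it has context $\kappa$ and its head is a free hub.

If $U$ is a Decorator, it is not latched in a good situation, since it returns R on safe inputs. Its child then has an open context with the same sets $E(x)$, and is essential. So let $U$ be $U_1\circ_vU_2$ or $U_1\circ_v^*U_2$, and suppose that $U_1$ is not essential.

**(A)** *From every good situation, a safe move in which $U_2$ returns R leads to a good situation with head on the other side.*

Let $E^+(x)$ be $E(x)$ together with the action, if any, that $U_2$ would select on $x$ in its present configuration. One of the $k+2$ hubs on the other side is free for $E^+$, and hence for $E$. Move safely to it. If $U_1$ returned R, its context after the move would be open, with sets contained in $E^+(x)$. Then $U_1$ would be essential. Hence $U_2$ returns R, proving (A).

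If $U$ is a memory node, this move leaves its pointer on $U_2$. The context of $U_2$ is then open with the sets $E(x)$, so $U_2$ is essential.

It remains to treat $U=U_1\circ_vU_2$. We find a configuration in which $U_1$ never interrupts $U_2$. The *weight* of a configuration of $U_1$ is the number of pointers on second children plus the number of unlatched eternal memory Decorators. A tick in which $U_1$ returns a completion value either leaves its configuration unchanged or lowers the weight. Among the configurations of $U_1$ in good situations, let $s$ have least weight. This choice gives the following.

**(B)** *Suppose that safe moves lead from a good situation with configuration $s$ to a good situation, and that $U_1$ returns $v$ at each of them. Then its configuration is $s$ throughout.*

If $U_1$ does not return $v$, the selected action is determined by $\kappa$, the input and the configuration of $U_1$. This gives the following.

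**(C)** *Suppose that two situations have context $\kappa$ and the same configuration of $U_1$, and that $x$ takes them to different states. Then $U_1$ returns $v$ on $x$ from that configuration.*

We now extend the set of situations known to have configuration $s$.

*Free left hubs.* By (A) and (B), there are good situations with configuration $s$ and states $(t,u)$ and $(u,u')$, where $u$ is a right hub. For a free left hub $y\ne u'$, take a safe input moving the first situation to $(u,y)$. This input fixes the state $(u,u')$, so (C) and (B) apply. Hence for every free left hub $y$ there is a good situation $S_y$ with head $y$ and configuration $s$.

*Pendants.* For at least $k+2$ indices $j$, the $j$-th pendant of every left hub is free. For such a $j$, let $x_j$ send each blocked left hub to its witness, and each free left hub to its $j$-th pendant. At least two of the $k+2$ arcs $(y,x_j(y))$ lie outside $E(x_j)$, and their tails $y,y'$ must be free.

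Apply $x_j$ to $S_y$ and $S_{y'}$. Both moves are safe, and $U_1$ returns $v$ by (C). The resulting situations have the same configuration of $U_1$ and have different pendants as heads. From the first, move safely back to $y$. Again $U_1$ returns $v$ by (C), so (B) applies. Thus the situation $Z_j$ reached from $S_y$ by $x_j$ has configuration $s$.

*All inputs.* Let $x$ be any input. It takes the situations $Z_j$ to at least $k+2$ distinct states, so it is safe for two of them. By (C), $U_1$ returns $v$ on $x$ from $s$. If $x$ is a right input, these two moves end in good situations. If $x$ is a left input, the two heads are unchanged, and we can move safely back to a free hub as before, with $U_1$ returning $v$. In both cases (B), applied to the whole sequence of moves from $S_y$, shows that $x$ leaves $s$ unchanged.

So from $s$, the subtree $U_1$ returns $v$ and stays in $s$ on every input. Therefore $(\kappa,s)$ is an open context of $U_2$ with the sets $E(x)$, and $U_2$ is essential. ∎

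**Theorem 4.8 (The Return Value Hierarchy).** For every $k\ge2$, $\mathbf{m}_k\mathbf{BT}\subseteq\mathbf{m}_{k+1}\mathbf{BT}$. The inclusion is strict over the inputs and actions of $M_k$, a run-to-completion FSM whose actions always return Running.

*Proof.* A tree with $k$ completion values is also one with $k+1$. Strictness follows from Lemmas 4.6 and 4.7. ∎

We finish by combining these results with those of [1]. There, TR and DT stand for Teleo-reactive programs and Decision Trees, and the prefixes **p** and **u** indicate the absence and presence of a finite auxiliary variable. **Reactive** is the class of ASMs that depend only on the last input.

**Corollary 4.9.** Under the semantics of Section III,
$$\begin{aligned}
&\mathbf{pTR}=\mathbf{pDT}=\mathbf{pBT}=\mathbf{Reactive}\\
&\quad\subset\mathbf{mBT}=\mathbf{m_2BT}\subset\mathbf{m_3BT}\subset\mathbf{m_4BT}\subset\cdots\\
&\quad\subset\mathbf{sBT}=\mathbf{Settling}\\
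&\quad\subset\mathbf{tBT}=\mathbf{uTR}=\mathbf{uDT}=\mathbf{uBT}=\mathbf{pFSM}=\mathbf{uFSM}.
\end{aligned}$$
The equalities and inclusions hold for all finite $\Sigma$ and $\mathcal A$. Each inclusion is strict for a suitable choice of these sets.

*Proof.* The first line, the first strict inclusion, and the equalities from **uTR** onwards are [1, Theorems 4.4 and 4.5]. An ASM that alternates between two actions on constant input is finite-state but violates (1). The rest follows from Lemma 4.2 and Theorems 4.5 and 4.8. ∎

## V. Conclusions and Future Work

When memory nodes keep their memory between ticks, infinitely many levels of expressiveness separate them from FSMs. No fixed number of completion values suffices for all FSMs. Parallel nodes and stateless Decorators suffice for all run-to-completion FSMs, and Twice supplies the remaining finite-state behaviors.

Three questions remain open here. We do not know whether the emulation can have polynomial size, or whether the hierarchy of Theorem 4.8 is infinite over one fixed pair of input and action sets. We also do not know what these nodes can express when interrupted subtrees are reset, since our use of gating depends on their memory being kept.

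## References

[1] O. Biggar, M. Zamani and I. Shames, "An expressiveness hierarchy of Behavior Trees and related architectures," *IEEE Robotics and Automation Letters*, 6(3), 5397–5404, 2021.

[2] W. W. Peterson, T. Kasami and N. Tokura, "On the capabilities of while, repeat, and exit statements," *Communications of the ACM*, 16(8), 1973.

[3] S. R. Kosaraju, "Analysis of structured programs," *Journal of Computer and System Sciences*, 9(3), 1974.

[4] E. Ghiorzi et al., "Execution semantics of Behavior Trees in robotic applications," arXiv:2408.00090, 2024.

[5] P. Ögren, "Increasing modularity of UAV control systems using computer game behavior trees," *AIAA Guidance, Navigation, and Control Conference*, 2012.

[6] S. S. Serbinowska, P. Robinette, G. Karsai and T. T. Johnson, "Formalizing Stateful Behavior Trees," arXiv:2411.14165, 2024.

[7] O. Biggar, M. Zamani and I. Shames, "A principled analysis of Behavior Trees and their generalisations," arXiv:2008.11906, 2020.

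[8] D. Kozen and W.-L. D. Tseng, "The Böhm–Jacopini theorem is false, propositionally," *Mathematics of Program Construction*, 2008.

[9] B. ten Cate and T. Kappé, "Algebras for deterministic computation are inherently incomplete," *Proceedings of the ACM on Programming Languages*, 9(POPL), Article 25, 2025.

[10] Z. Ésik, "Homomorphically complete classes of automata with respect to the α₂-product," *Acta Scientiarum Mathematicarum*, 48, 135–141, 1985.

[11] P. Dömösi and C. L. Nehaniv, *Algebraic Theory of Automata Networks: An Introduction*. SIAM, 2005.

[12] V. Diekert, M. Kufleitner and B. Steinberg, "The Krohn–Rhodes theorem and local divisors," arXiv:1111.1585, 2011.

[13] R. McNaughton and H. Yamada, "Regular expressions and state graphs for automata," *IRE Transactions on Electronic Computers*, EC-9(1), 1960.

[14] M. Colledanchise and P. Ögren, *Behavior Trees in Robotics and AI: An Introduction*. CRC Press, 2018.

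[15] R. Ghzouli et al., "Behavior Trees and State Machines in robotics applications," arXiv:2208.04211, 2022.
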